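# SHARP CONVERGENCE RATES FOR A PIECEWISE-LINEAR APPROXIMATION METHOD IN NONSEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Feijoo and Meyer minimizes a convex function over a compact convex set by alternating a separable piecewise-linear subproblem with a line search. Its convergence theorem gives no rate. For $n\ge4$ variables and fine initial grids, the worst-case error after $k$ iterations is determined here up to an absolute constant, for every strictly increasing concave modulus of continuity of the gradient. For an $M$-Lipschitz gradient and a feasible set of diameter $D$, this error is of order $MD^2\min\{k^{-1/3},n/k\}$. Only Lipschitz moduli admit a bound independent of $n$. In sufficiently high dimension, the exponent $1/3$ cannot be improved by combining the solutions of the same finely discretized subproblems in other ways, even with memory or randomization.

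## 1. Introduction

We study the problem

$$\min\ f(x)\quad s.t.\ x\in F, \tag{P}$$

in which $F$ is a nonempty compact convex subset of a box $H=\{x\in\mathbf R^n\mid l\le x\le u\}$, with $l<u$. The approximations use values of $f$ outside $F$, and we assume throughout that $f$ is convex and continuous on $H$. Norms are Euclidean, $D>0$ bounds the diameter of $F$, and $f^*$ is the optimal value.

For $z\in F$, the separable approximation of [Feijoo and Meyer, 84] is

$$s_z(x)=\sum_{i=1}^n\big[f(z+(x_i-z_i)e^i)-f(z)\big],$$

where $e^i$ is the $i$-th unit vector. Given gridsizes $\Lambda=(\lambda_1,\dots,\lambda_n)>0$, interpolate the $i$-th term linearly at $l_i$, $u_i$ and the points of $z_i+\lambda_i\mathbf Z$ between them. Call the resulting sum $\tilde f(z,\Lambda,x)$. Their method is the following.

**Algorithm 1.1:**

**Step 0:** *Choose $x^1\in F$, $\Lambda^1>0$ and $\alpha\in(0,1)$. Put $j=1$.*

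**Step 1:** *Find a minimizer $\tilde x^j$ of $\tilde f(x^j,\Lambda^j,\cdot)$ on $F$. While the minimum is $0$, multiply $\Lambda^j$ by $\alpha$ and solve again.*

**Step 2:** *Let $x^{j+1}$ minimize $f$ on $F\cap\{x^j+\theta(\tilde x^j-x^j)\mid\theta\ge0\}$. Put $\Lambda^{j+1}=\alpha\Lambda^j$, increase $j$, and return to Step 1.*

If Step 1 never ends, we say that the method *stalls*. We then put $\tilde x^j=x^j$ and keep the grid with which the iteration began, so that an infinite sequence is always defined. Theorem 3.6 of [Feijoo and Meyer, 84] states that $f(x^j)\to f^*$ when $f$ is differentiable and Lipschitz continuous.

We replace this statement by a sharp estimate for the unchanged algorithm. A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every continuous gradient on $H$ admits one. Section 2 defines an explicit quantity $R(n,k)$ in terms of $\omega$ and $D$, for which we prove the following.

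1. If $\nabla f$ has modulus $\omega$ and $\|\Lambda^1\|\le D/k$, the error after $k$ iterations is at most $6R(n,k)$. A coarser initial grid costs logarithmically many further iterations (theorem 3.3).
2. For all $\omega$, $k$ and $n\ge4$, some such problem has error at least $R(n,k)/1080$ for all sufficiently fine initial grids (theorem 4.1).
3. For $\omega(r)=Mr$ we have $R(n,k)=MD^2\min\{k^{-1/3},n/k\}$. In sufficiently high dimension and with fine grids, the order $k^{-1/3}$ is optimal among all methods that form feasible affine combinations of the subproblem solutions, in the sense of definition 4.3 (theorem 4.4).

Algorithm 1.1 is closely related to the cost approximation methods of [Patriksson, 98] and to the model-based method of [Malitsky and Ochs, 19]. The latter allows models that are not strongly convex, proves stationarity of accumulation points, and gives an estimate in terms of the accepted step lengths. For strongly convex quadratic subproblems, an $O(1/k)$ rate appears in [Lee and Wright, 19].

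The closest rates are those for parallel coordinate methods [Richtárik and Takáč, 16] and additive Schwarz methods [Park, 20]. For a box $F$ and a $\nu$-Hölder gradient, Park's theorem 4.7 gives $O(k^{-\nu})$ for the Jacobi method with step $1/n$, with a constant that grows with $n$. The part of our upper bound that comes from the step $1/n$, including the term $n/k$, is of this known type. To our knowledge, the dimension-free rate, the matching lower bounds and the optimality statement in item 3 are new. The lower bounds concern this particular subproblem. Other subproblems, such as that of Frank and Wolfe, give better worst-case rates for (P).

Section 2 compares $f$ with $s_z$. Section 3 proves the convergence results, including a necessary and sufficient condition that needs no differentiability. Section 4 gives the lower bounds, and section 5 discusses implementation. The longest proof is deferred to the Appendix.

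## 2. Error of the separable approximations

We begin with an averaging inequality that is standard for parallel methods (see, e.g., [Park, 20]).

**Lemma 2.1.** *For $z,x\in F$, $\ f(z+(x-z)/n)\le f(z)+s_z(x)/n$.*

**Proof:** The point $z+(x-z)/n$ is the mean of the $n$ points $z+(x_i-z_i)e^i$, and $f$ is convex. ∎

The quantitative results use the following assumption.

**(C$_\omega$)** *$f=g+h$, where $h$ is separable, convex and continuous on $H$, and $g$ is convex and differentiable on $H$ with $\|\nabla g(x)-\nabla g(y)\|\le\omega(\|x-y\|)$ for a modulus $\omega$.*

Put $\rho(r)=\int_0^r\omega$, so that $\rho(r)\le r\omega(r)$. We often use the fact that $\omega(r)/r$ is nonincreasing. In particular $t\mapsto\rho(\sqrt t)$ is concave, and so for $d\in\mathbf R^n$

$$\sum_i\rho(|d_i|)\le n\rho(\|d\|/\sqrt n)\le\sqrt n\,\|d\|\,\omega(\|d\|/\sqrt n).\tag{1}$$

**Lemma 2.2.** *Assume (C$_\omega$). If $z,x\in F$ and $\|x-z\|\le r$, then*

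$$-\sqrt n\,r\,\omega(r/\sqrt n)\le f(x)-f(z)-s_z(x)\le r\omega(r).$$

**Proof:** The function $h$ cancels from the middle expression, so we may take $h=0$. With $d=x-z$, convexity and integration of the gradient give

$$0\le f(x)-f(z)-\nabla f(z)\cdot d\le\rho(\|d\|).$$

The same inequalities along each axis give

$$0\le s_z(x)-\nabla f(z)\cdot d\le\sum_i\rho(|d_i|).$$

Subtract and use (1). ∎

The rate comes from balancing these two errors. For an integer $k\ge1$ and $\theta>0$, let

$$A(\theta)=\sqrt n\,D\,\omega\!\left(\frac{D}{k\theta\sqrt n}\right),\qquad B(\theta)=k\theta D\,\omega(\theta D).$$

The function $A$ is positive and decreasing, while $B$ increases from $0$ to $\infty$. They therefore agree at exactly one point $\theta_0$. Since $B(1/k)\le D\omega(D)\le A(1/k)$, we have $\theta_0\ge1/k$.

**Definition 2.3.** *Let $\bar\theta$ be the point of $[1/n,1]$ nearest to $\theta_0$, and put $R=R(n,k)=A(\bar\theta)$.*

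It follows that $k\bar\theta\ge1$, that $R\ge A(1)$, and that

$$\bar\theta>1/n\ \Rightarrow\ B(\bar\theta)\le R,\qquad\qquad \bar\theta<1\ \Rightarrow\ B(\bar\theta)\ge R.\tag{2}$$

For $\omega(r)=Mr$ we get $\theta_0=k^{-2/3}$ and

$$R(n,k)=MD^2\min\{k^{-1/3},\,n/k\}.\tag{3}$$

More generally, for $\omega(r)=Mr^\nu$ with $0<\nu\le1$, the ratio $R/(MD^{1+\nu})$ is the median of

$$n^{\frac{1-\nu}2}k^{-\nu},\qquad n^{\frac{1-\nu^2}{2+4\nu}}\,k^{-\frac{\nu^2}{1+2\nu}},\qquad n^{\frac{1+\nu}2}k^{-\nu}.$$

## 3. Piecewise-linear approximations and the rate of convergence

By convexity, $\tilde f(z,\Lambda,x)\ge s_z(x)$. Let $\delta(\Lambda)$ be the supremum of the difference over $z,x\in F$. The optimality of $\tilde x^j$ then gives

$$s_{x^j}(\tilde x^j)\le s_{x^j}(x)+\delta(\Lambda^j)\qquad\text{for all }x\in F.\tag{4}$$

**Lemma 3.1.** *$\delta(\Lambda)\to0$ as $\Lambda\to0$. If (C$_\omega$) holds with $h=0$, then $\delta(\Lambda)\le\sqrt n\,\|\Lambda\|\,\omega(\|\Lambda\|/\sqrt n)$.*

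**Proof:** The $i$-th interpolation error is at most the oscillation of $f$ on a segment of length at most $\lambda_i$. The first assertion follows by uniform continuity.

In the differentiable case, draw the tangent to the $i$-th term at $x_i$. The error at $x_i$ is a convex combination of the heights of that term above the tangent at the two adjacent nodes. Each height is at most $\rho(\lambda_i)$, and (1) applies. ∎

Call $z\in F$ *critical* if $s_z\ge0$ on $F$. The next theorem identifies exactly what is needed in place of differentiability.

**Theorem 3.2.** *Let $f$ be convex and continuous on $H$. Every accumulation point of algorithm 1.1 is critical. Moreover, $f(x^j)\to f^*$ from every starting point if and only if every critical point solves (P).*

**Proof:** For $x\in F$, the line search, lemma 2.1 and (4) give

$$n\,[f(x^{j+1})-f(x^j)]\le s_{x^j}(x)+\delta(\Lambda^j).$$

The values $f(x^j)$ are nonincreasing and bounded, so the left side tends to $0$. Also $\delta(\Lambda^j)\to0$, and $s_z(x)$ is continuous in $z$. Hence accumulation points are critical, and compactness gives the sufficiency of the condition.

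Conversely, the method stalls when started at a critical point, since $\tilde f\ge s_{x^1}\ge0$ on $F$. ∎

For differentiable $f$, the condition holds by lemma 2.3 of [Feijoo and Meyer, 84]. We now prove the main estimate.

**Theorem 3.3.** *Assume (C$_\omega$) and let $k\ge1$. Choose $j_0$ so that $\delta(\Lambda^j)\le R(n,k)/k$ for all $j\ge j_0$. Then*

$$f(x^{j_0+k})-f^*\le6R(n,k).$$

*If $h=0$, one may take $j_0=1$ when $\|\Lambda^1\|\le D/k$, and otherwise*

$$j_0=1+\left\lceil\frac{\log(k\|\Lambda^1\|/D)}{\log(1/\alpha)}\right\rceil.$$

**Proof:** The stated choices give $\|\Lambda^j\|\le D/k$ for $j\ge j_0$. When $h=0$, lemma 3.1 then yields $\delta(\Lambda^j)\le A(1)/k\le R/k$, as required.

Write

$$\Delta_j=f(x^j)-f^*,\qquad a(t)=\sqrt n\,D\,\omega(tD/\sqrt n),\qquad \bar t=1/(k\bar\theta)\le1.$$

Then $a(\bar t)=R$, and $a(\sigma\bar t)\le\sigma R$ for $\sigma\ge1$. Let $x^*$ solve (P), let $j\ge j_0$, and put $m_j=s_{x^j}(\tilde x^j)$. Apply (4) at $x=x^j+t(x^*-x^j)$. The convexity of $f$ and the left inequality of lemma 2.2 give

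$$m_j\le-t\Delta_j+t\,a(t)+R/k\qquad(0<t\le1).\tag{5}$$

Since $s_{x^j}$ is convex and vanishes at $x^j$, the right inequality gives

$$f\big(x^j+\theta(\tilde x^j-x^j)\big)\le f(x^j)+\theta m_j+B(\theta)/k\qquad(0<\theta\le1).\tag{6}$$

Taking $t=\theta=1$ at $j=j_0$, we obtain

$$\Delta_{j_0+1}\le a(1)+R/k+D\omega(D)\le3a(1)\le3k\bar\theta R.\tag{7}$$

Next consider the step $\bar\theta$. If $\bar\theta=1/n$, use lemma 2.1. Otherwise use (6) and (2). In both cases

$$\Delta_{j+1}\le\Delta_j+\bar\theta m_j+R/k.\tag{8}$$

Suppose that $\Delta_{j_0+k}>6R$, and put $\sigma_j=\Delta_j/(3R)$. By monotonicity and (7),

$$2<\sigma_j\le k\bar\theta\qquad(j_0<j\le j_0+k).$$

For these $j$ we may take $t=\sigma_j\bar t$ in (5). Substitution in (8) gives

$$\Delta_{j+1}\le\Delta_j-\frac{\sigma_j}{k}(3\sigma_jR-\sigma_jR)+\frac{2R}k\le\Delta_j-\frac{3\sigma_j^2R}{2k}.$$

Thus $\sigma_{j+1}\le\sigma_j-\sigma_j^2/(2k)$, and so $1/\sigma_{j+1}\ge1/\sigma_j+1/(2k)$ for $j_0<j<j_0+k$. Since $1/\sigma_{j_0+1}\ge1/k$,

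$$\frac1{\sigma_{j_0+k}}\ge\frac1k+\frac{k-1}{2k}>\frac12,$$

which is a contradiction. ∎

The possibly nondifferentiable term $h$ affects only the index $j_0$. The algorithm itself uses neither $\omega$ nor the splitting $f=g+h$.

## 4. Lower bounds

Our first example has two groups of variables. In one group the separable approximation underestimates the curvature, which forces short steps. In the other it overestimates the curvature, which forces short directions. The zigzagging is akin to that of the Frank-Wolfe method [Canon and Cullum, 68], but here the two losses multiply.

**Theorem 4.1.** *Let $n\ge4$, $k\ge1$, $D>0$ and a modulus $\omega$ be given. There are a box $F=H$ of diameter at most $D$, a function $f$ satisfying (C$_\omega$) with $h=0$, a point $x^1$ and a number $\lambda_0>0$ such that every run of algorithm 1.1 from $x^1$ with $\|\Lambda^1\|\le\lambda_0$ satisfies*

$$f(x^{k+1})-f^*\ge R(n,k)/1080.$$

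*If $\omega$ is linear, $f$ is quadratic.*

**Proof:** *The problem.* Put $p=\lfloor n/2\rfloor$, $q=n-p$ and $\kappa=\sqrt{1-1/q}$. Since $n\ge4$,

$$2/p\le\min\{1,5/n\},\qquad\kappa\sqrt q\ge\sqrt n/2,\qquad\kappa/\sqrt q\ge1/\sqrt n.$$

Define

$$\theta=\max\{\bar\theta,2/p\},\quad c=\frac D3,\quad\tau=\frac c{2k\theta},\quad\xi_0=\frac{c\theta}{2-\theta},\quad\gamma=\frac R{180D}.$$

Then $\bar\theta\le\theta\le\min\{1,5\bar\theta\}$, $\tau\le c/2$, $c\theta/2\le\xi_0\le c$ and $c+\xi_0=2\xi_0/\theta$. The concavity of $\omega$ gives

$$G_1:=\frac{2\xi_0\,\omega(\xi_0)}{\theta\tau}\ge2k\theta\,\omega(\theta D/6)\ge\frac{B(\theta)}{3D},$$

$$G_2:=\kappa\sqrt q\;\omega\!\left(\frac{\kappa\tau}{\sqrt q}\right)\ge\frac{\sqrt n}2\,\omega\!\left(\frac D{30k\bar\theta\sqrt n}\right)\ge\frac R{60D}.$$

Let $c_1=\min\{\gamma/G_1,1/3\}$ and $c_2=\gamma/G_2\le1/3$. If $\theta<1$, then (2) gives $B(\theta)\ge R$, so that $c_1=\gamma/G_1$.

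Write $x=(a,b)\in\mathbf R^p\times\mathbf R^q$, and put $\xi=\sum a_i/\sqrt p$ and $v=\sum b_i/\sqrt q$. Let $\Pi$ be the orthogonal projection that subtracts the mean from each component of $b$. Take

$$F=H=[-c/\sqrt p,\,c/\sqrt p]^p\times[0,\,c/\sqrt q]^q,$$

$$f(a,b)=c_1\rho(|\xi|)+c_2\rho(\|\Pi b\|)-\gamma v.$$

The diameter is $\sqrt5\,c\le D$, the function $f$ is convex, and $f^*=-\gamma c$.

To check the modulus, let $\|y\|=r\ge\|y'\|=r'>0$ and $\epsilon=\|y-y'\|$. If $\epsilon\le r$, then

$$\Big\|\frac{\omega(r)}ry-\frac{\omega(r')}{r'}y'\Big\|\le\frac{\omega(r)}r\epsilon+\omega(r')-\frac{r'}r\omega(r)\le\frac{2\omega(r)}r\epsilon\le2\omega(\epsilon).$$

If $\epsilon>r$, the left side is at most $2\omega(r)\le2\omega(\epsilon)$. By continuity, the gradient of $\rho(\|\cdot\|)$ has modulus $2\omega$ everywhere. The two nonlinear terms of $f$ use disjoint variables, so $\nabla f$ has modulus $(2\sqrt2/3)\,\omega\le\omega$.

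*Exact subproblems.* Suppose first that Step 1 minimizes $s_z$ itself. Let $z$ have equal components within each group, with $\xi=\xi_0$ and $0\le v\le c/2$. The subproblem splits into strictly convex problems in one variable.

For a change $t$ in $a_i$, the objective is $c_1\rho(|\xi_0+t/\sqrt p|)$ up to a constant. Its unconstrained minimizer is $-\sqrt p\,\xi_0$. Since $p\xi_0\ge2\xi_0/\theta=c+\xi_0$, each $a_i$ goes to its lower bound.

For a change $t$ in $b_i$, the objective is $c_2\rho(\kappa|t|)-\gamma t/\sqrt q$. By the choice of $c_2$, its minimizer is $\tau/\sqrt q$. This is feasible because $v+\tau\le c$.

The direction therefore changes $\xi$ by $-2\xi_0/\theta$ and $v$ by $\tau$. Up to a constant, the line search minimizes the strictly convex function

$$t\mapsto c_1\rho(|\xi_0-2\xi_0t/\theta|)-\gamma\tau t,$$

whose derivative at $t=\theta$ is $\tau(c_1G_1-\gamma)$. If $\theta<1$, this derivative vanishes. If $\theta=1$, it is nonpositive and $1$ is the largest feasible step. In both cases the step is $\theta$.

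Hence $\xi$ changes sign, $v$ increases by $c/(2k)$, and the components within each group remain equal. The case $\xi=-\xi_0$ is symmetric. Starting from $a_i=\xi_0/\sqrt p$ and $b=0$, we reach $v=c/2$ after $k$ iterations, with error

$$c_1\rho(\xi_0)+\gamma c/2>R/1080.\tag{9}$$

*Fine grids.* Take any sequence of runs from this starting point with $\Lambda^1\to0$. We show by induction that, for $j\le k+1$, their $j$-th iterates converge to the one just computed.

Assume this for some $j\le k$. By lemma 3.1 and uniform continuity, the piecewise-linear objectives converge uniformly to the exact separable objective. The latter has a unique minimizer, so the directions converge. No component of the limiting direction is zero, so the largest feasible steps in the box converge. The limiting line search has a unique solution, so the next iterates converge.

Since (9) is strict, a suitable $\lambda_0$ exists. ∎

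**Corollary 4.2.** *Fix $\omega$ and $D$. Let $W(n,k)$ be the supremum of $f(x^{k+1})-f^*$ over all problems satisfying (C$_\omega$) with $h=0$ and all runs with $\|\Lambda^1\|\le D/k$. For $n\ge4$,*

$$R(n,k)/1080\le W(n,k)\le6R(n,k).$$

*Furthermore, $\sup_nW(n,k)\to0$ as $k\to\infty$ if and only if $\omega(r)/r$ is bounded.*

**Proof:** The inequalities are theorems 3.3 and 4.1. If $\omega(r)\le Mr$, apply theorem 3.3 and (3). Otherwise $\omega(r)/r\to\infty$ as $r\to0$, and then $R(n,k)\ge A(1)\to\infty$ as $n\to\infty$, for each fixed $k$. ∎

The example above could be defeated by a step that lands on $\xi=0$. One might therefore hope to improve the exponent by a better step rule, or by retaining earlier solutions. We now allow both.

**Definition 4.3.** *A combination method is given $F$, $H$, $x^1$, and the values and gradients of $f$ at all points of $F$. At iteration $j$ it also receives the entire function $s_{x^j}$ on $H$. It selects a minimizer $\tilde x^j$ over $F$, either of $s_{x^j}$ or of $\tilde f(x^j,\Lambda^j,\cdot)$ for a grid of its choice. It then selects*

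$$x^{j+1}\in F\cap\operatorname{aff}\{x^1,\tilde x^1,\dots,\tilde x^j\}.$$

*Its choices may depend on all the information received and on random numbers.*

This class contains algorithm 1.1 and its Goldstein variant. It also contains nonmonotone step rules, feasible momentum steps, and simplicial decomposition in the manner of [Larsson, Patriksson and Rydergren, 97] with the points $\tilde x^j$ as columns.

**Theorem 4.4.** *Let $k\ge1$ and $M,D>0$. There are a dimension $n$, a box $H\subset\mathbf R^n$, a simplex $F\subset H$ of diameter at most $D$, a point $x^1\in F$, a number $\lambda_0>0$, and a finite family of convex functions on $H$ with $M$-Lipschitz gradients, with the following property. For every combination method whose grids satisfy $\|\Lambda^j\|\le\lambda_0$, some member $f$ of the family gives*

$$f(x^{k+1})-f^*\ge\frac{MD^2}{504\,k^{1/3}}$$

*with probability at least $1/2$.*

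**Proof:** Given in the Appendix.

By theorem 3.3, the plain line search attains this order.

## 5. Computational implementation

The exact line search can be replaced by at most $2+\log_2n$ function evaluations. It suffices to take the best step in the set

$$\{1\}\cup\{2^m/n\mid m=0,1,\dots,\lfloor\log_2n\rfloor\}.$$

The step $1/n$ preserves monotonicity and theorem 3.2, and the step $1$ preserves (7). The set also meets $[\bar\theta/2,\bar\theta]$, so by convexity it provides at least half the decrease obtained at $\bar\theta$. In the proof of theorem 3.3, $1/\sigma_j$ then grows by at least $1/(4k)$ per iteration. The bound $6R(n,k)$ therefore holds at $x^{j_0+2k}$.

Theorem 4.4 does not apply if the subproblem itself is changed. For example, following the contraction idea of [Doikov and Nesterov, 20], one may let $x^{j+1}$ minimize $s_{x^j}$ over $x^j+t(F-x^j)$. For an $M$-Lipschitz gradient, lemma 2.2 gives $\Delta_{j+1}\le(1-t)\Delta_j+2MD^2t^2$. This is the usual Frank-Wolfe recursion, and $t=2/(j+1)$ yields an error $O(MD^2/j)$.

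## Appendix

We prove theorem 4.4. Revealing one new direction per iteration is a classical device [Nemirovski and Yudin, 83], and simplices are used in this way for linear subproblems in [Jaggi, 13]. The difficulty here is to make a separable subproblem withhold vertices that are much better than those already found. We first do this for an auxiliary model. We then realize that model, up to a small error, as the separable approximation of a convex function.

Put $N=4(k+1)$ and $\gamma=N^{-1/3}/18$. Give $\Sigma=\{-1,0,1\}^N$ the uniform probability, with expectation $\mathrm E$ and coordinate functions $X_1,\dots,X_N$. Let $V$ be the space of real functions on $\Sigma$, with $\langle x,y\rangle=\mathrm E[xy]$. Define

$$v^m=X_m+m/N,\qquad S_i=\operatorname{conv}\{v^1,\dots,v^i\},\qquad p_m(x)=\tfrac32\mathrm E[xX_m].$$

The $p_m$ are the barycentric coordinates on the simplex $S_N$, whose squared diameter is at most $7/3$. With $t_+=\max\{t,0\}$, let

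$$\varphi(x)=\tfrac12\mathrm E(x-\mathrm Ex)^2-\gamma\,\mathrm Ex,\qquad\pi_i(d)=\mathbf 1_{\{X_{i+1}=0\}}\,d_+\quad(1\le i<N).$$

The function $\varphi$ is convex, and $\nabla\varphi(x)=x-\mathrm Ex-\gamma$ is 1-Lipschitz.

**Lemma A.1.** *There is an $\eta\in(0,1/N]$ with the following property. Let $1\le i<N$, let $z,y\in S_N$ with $p_m(z)\le\eta$ for all $m>i$, and let $e\in V$ with $\|e\|\le\eta$. If $y$ minimizes the linear function*

$$\langle\nabla\varphi(z)+\pi_i(y-z)+e,\ \cdot\ \rangle\tag{10}$$

*on $S_N$, then $y\in S_{i+1}$.*

**Proof:** First let $z\in S_i$ and $e=0$. Write $p_m=p_m(z)$, $w_m=p_m(y)$, $\pi=\pi_i(y-z)$ and $\mu=\mathrm E\pi-\gamma$. The value of (10) at $v^m$ is

$$c_m=\tfrac23p_m+\mathrm E[\pi X_m]+\mu m/N.$$

We have $w_m>0$ only if $c_m$ is minimal. Also $c_{i+1}=\mu(i+1)/N$.

For $m\ne i+1$, the coefficient of $X_m$ in $y-z$ is $w_m-p_m$, and

$$\mathrm E[\pi X_m]=\tfrac13\mathrm E\big[\pi|_{X_m=1}-\pi|_{X_m=-1}\big].$$

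The map $t\mapsto t_+$ is nondecreasing, 1-Lipschitz, and strictly increasing where it is positive. The event $X_{i+1}=0$ has probability $1/3$. Hence, for $m\ne i+1$:

(a) $\mathrm E[\pi X_m]\ge-\frac29p_m$.

(b) $\mathrm E[\pi X_m]>0$ if $w_m>p_m$ and $\pi\not\equiv0$.

We claim that $\mu>0$. Suppose instead that $\mu\le0$, and let $m\le i$ have $w_m>0$. In

$$c_m-c_{i+1}=\big(\tfrac23p_m+\mathrm E[\pi X_m]\big)+(-\mu)(i+1-m)/N,$$

both terms are nonnegative. If $\mu<0$, the second is positive. If $\mu=0$, then $\pi\not\equiv0$ and the first is positive, by (a) when $p_m>0$ and by (b) when $p_m=0$. This contradicts the minimality of $c_m$. Thus $w_m=0$ for all $m\le i$.

Put

$$U=\sum_{m\le i}p_mX_m,\qquad b=\sum_{m\le i}p_m\frac{i+1-m}N,\qquad\zeta=\Big(\sum_mp_m^2\Big)^{1/2}.$$

Then $\mathrm E(y-z)\ge b>0$. Jensen's inequality in the variables $X_{i+2},\dots,X_N$, followed by the symmetry of $U$, gives

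$$\mathrm E\pi\ge\tfrac13\mathrm E(b-U)_+\ge\tfrac13\max\{b,\tfrac12\mathrm E|U|\}.$$

We have $\mathrm EU^2=2\zeta^2/3$, and expansion gives $\mathrm EU^4\le3(\mathrm EU^2)^2$. By Hölder's inequality,

$$\tfrac12\mathrm E|U|\ge\frac{(\mathrm EU^2)^{3/2}}{2(\mathrm EU^4)^{1/2}}\ge\frac{\sqrt2\,\zeta}6\ge\frac\zeta5.$$

By the Cauchy-Schwarz inequality, the indices $m\le i$ with $i+1-m\le1/(4\zeta^2)$ carry total weight at most $1/2$. Therefore $b\ge1/(8N\zeta^2)$, and

$$\mathrm E\pi\ge\frac13\left(\frac{\zeta^2}{25}\cdot\frac1{8N\zeta^2}\right)^{1/3}=\frac13(200N)^{-1/3}>\gamma.$$

This contradicts $\mu\le0$ and proves the claim. By (a), we now have

$$c_m\ge\mu m/N>c_{i+1}\qquad(m>i+1).\tag{11}$$

If the lemma were false, there would be counterexamples with $\eta\to0$. Along a subsequence, $i$ is constant and $(z,y,e)$ converges to a triple of the kind just treated. The strict inequalities (11) hold at the limit, so the values of (10) satisfy $c_m>c_{i+1}$, for $m>i+1$, far enough along the subsequence. They force $y\in S_{i+1}$, a contradiction. ∎

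**Proof of theorem 4.4:** By rescaling the variables and the objective, we may take $M=3$ and $D^2=7/3$. The required error is then $k^{-1/3}/72$.

*The feasible set.* Let $n=r3^N$, where the integer $r$ will be chosen large. Index the variables by $(\sigma,s)\in\Sigma\times\{1,\dots,r\}$, and define the linear isometry $J:V\to\mathbf R^n$ by

$$(Jx)_{\sigma,s}=x(\sigma)/\sqrt n.$$

Its adjoint satisfies $\|J^*e^{\sigma,s}\|^2=1/r$. The projection $\Pi=I-JJ^*$ subtracts the mean within each group of $r$ variables. Take

$$F=JS_N,\qquad H=[-2/\sqrt n,\,2/\sqrt n]^n,\qquad x^1=Jv^1,\qquad\lambda_0=\eta/6,\qquad\beta=\eta/8.$$

*The objectives.* For $i<N$, let $C_i$ consist of the vectors $c\ge0$ with $\|c\|\le4/\sqrt n$ and $c_{\sigma,s}=0$ whenever $\sigma_{i+1}\ne0$. Put

$$Q_i(x)=\max_{c\in C_i}\{c\cdot\Pi x-\tfrac12\|c\|^2\}.$$

This function is convex, with the 1-Lipschitz gradient $\Pi\operatorname{proj}_{C_i}(\Pi x)$. On $H$ we have $\|x\|\le2$, and so

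$$\|\nabla Q_i\|\le4/\sqrt n,\qquad0\le Q_i\le8/\sqrt n.\tag{12}$$

Both $Q_i$ and $\nabla Q_i$ vanish on $F$. When $\|\Pi x\|\le4/\sqrt n$, the norm constraint in $C_i$ may be dropped, and

$$Q_i(x)=\tfrac12\sum_{(\sigma,s):\ \sigma_{i+1}=0}\big((\Pi x)_{\sigma,s}\big)_+^2.\tag{13}$$

Choose $4N^k$ disjoint nonempty open intervals $I_\ell\subset(0,\eta)$. Let $\psi_\ell:\mathbf R\to[0,1]$ be smooth, equal to $0$ to the left of the middle third of $I_\ell$, and equal to $1$ to its right. Define

$$\chi_{\ell,i}(x)=\psi_\ell(p_i(J^*x))\prod_{m>i}\big[1-\psi_\ell(p_m(J^*x))\big].$$

These functions are nonnegative, and $\sum_{i<N}\chi_{\ell,i}\le1$ by telescoping. They and their gradients have a common Lipschitz constant $K$ that does not depend on $r$. Our family is

$$f_\ell(x)=\varphi(J^*x)+\tfrac\beta2\|x\|^2+G_\ell(x),\qquad G_\ell=\sum_{i<N}\chi_{\ell,i}Q_i.$$

All its members have the same values and gradients on $F$.

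For $x,x'\in H$, the product rule and (12) give

$$\Big\|\nabla G_\ell(x)-\nabla G_\ell(x')-\sum_{i<N}\chi_{\ell,i}(x)\big[\nabla Q_i(x)-\nabla Q_i(x')\big]\Big\|\le\frac{16NK}{\sqrt n}\|x-x'\|.$$

Choose $r\ge24/\eta$ so large that $16NK/\sqrt n\le\beta$ and that every $I_\ell$ has length greater than $15/\sqrt n$. Then $\nabla f_\ell$ is monotone on $H$, with Lipschitz constant at most $2+2\beta\le3$. Thus each $f_\ell$ is convex and has the required smoothness.

*One iteration.* Let $z\in S_j$ with $j\le k$, and suppose that no $p_m(z)$ lies in $I_\ell$. Let $i$ be the largest index with $p_i(z)\ge\sup I_\ell$. It exists because some weight is at least $1/N$. We have $i\le j$, and $p_m(z)\le\inf I_\ell<\eta$ for $m>i$.

Each functional $p_m$ has norm $\sqrt{3/2}$. A move from $Jz$ along one axis within $H$ therefore changes $p_m(J^*x)$ by less than $5/\sqrt n$. On all these axes, $\chi_{\ell,i}=1$ and the other cutoffs vanish. Consequently $s_{Jz}$ is the separable approximation of

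$$\varphi(J^*x)+\tfrac\beta2\|x\|^2+Q_i(x).$$

In particular, it depends on $\ell$ only through $i$.

We compute its gradient at $Jy$, for $y\in S_N$. Fix $(\sigma,s)$ and let $t=(Jy-Jz)_{\sigma,s}$.

- The first term contributes $(J\nabla\varphi(z))_{\sigma,s}$, with error at most $|t|/r$.
- The second term contributes $\beta(Jy)_{\sigma,s}$.
- By (13), the third term contributes $0$ if $\sigma_{i+1}\ne0$. Otherwise it contributes $(1-1/r)^2t_+-(r-1)r^{-2}(-t)_+$, which is within $2|t|/r$ of $t_+$.

Since $\|y\|\le2$ and $\|y-z\|\le2$,

$$\big\|\nabla s_{Jz}(Jy)-J[\nabla\varphi(z)+\pi_i(y-z)]\big\|\le6/r+2\beta\le\eta/2.\tag{14}$$

If $Jy$ minimizes $s_{Jz}$ on $F$, then it minimizes $x\mapsto q\cdot x$ on $F$ for $q=\nabla s_{Jz}(Jy)$. If it minimizes a piecewise-linear approximation, the same holds for some subgradient $q$ of that approximation, with its end segments extended beyond $H$. Each component of $q$ is then a convex combination of the slopes of the segments containing the corresponding component of $Jy$. The mean value theorem gives

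$$\|q-\nabla s_{Jz}(Jy)\|\le3\|\Lambda\|\le\eta/2.$$

In either case, applying $J^*$ and using (14) puts us in the situation of lemma A.1. Hence $y\in S_{i+1}\subseteq S_{j+1}$.

*The choice of $\ell$.* Fix a deterministic combination method. Call $\ell$ *bad* if, in the run on $f_\ell$, one of $x^1,\dots,x^k$ has a barycentric coordinate in $I_\ell$. Until this happens, the preceding argument applies by induction and gives $x^{j+1}\in JS_{j+1}$, because $F\cap\operatorname{aff}(JS_{j+1})=JS_{j+1}$.

For a bad $\ell$, let $x^j$ be the first such iterate. The indices $i_1,\dots,i_{j-1}$ of the earlier iterations determine all the information the method has received, and so they determine $x^j$. The intervals are disjoint, so these indices and the number of an offending coordinate determine $\ell$. There are therefore at most $\sum_{j=1}^kN^j\le2N^k$ bad values.

For at least half of the family, then, $x^{k+1}\in JS_{k+1}$. For a randomized method, averaging over its random choices gives an $\ell$ for which this event has probability at least $1/2$.

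*The error.* For $x\in S_N$,

$$f_\ell(Jx)=\tfrac13\sum_mp_m(x)^2-\gamma\,\mathrm Ex+\tfrac\beta2\|x\|^2.$$

On $S_{k+1}=S_{N/4}$ this is at least $4/(3N)-\gamma/4$. At the mean of the vertices $v^m$ with $m>N/2$, it is at most $2/(3N)-3\gamma/4+2\beta$. Since $2\beta\le1/(4N)$ and $N\le8k$, every point of $JS_{k+1}$ has error at least

$$\gamma/2=N^{-1/3}/36\ge k^{-1/3}/72.\qquad∎$$

## References

1. M. D. Canon and C. D. Cullum: "A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm", *SIAM Journal on Control*, 6, 1968.

2. N. Doikov and Yu. Nesterov: "Convex optimization based on global lower second-order models", arXiv:2006.08518, 2020.

3. B. Feijoo and R. R. Meyer: "Piecewise-linear approximation methods for nonseparable convex optimization", Technical Report 521, Computer Sciences Department, University of Wisconsin-Madison, 1984. Journal version: *Management Science*, 34, 1988.

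4. M. Jaggi: "Revisiting Frank-Wolfe: projection-free sparse convex optimization", *International Conference on Machine Learning*, 2013.

5. T. Larsson, M. Patriksson and C. Rydergren: "Applications of simplicial decomposition with nonlinear column generation to nonlinear network flows", in *Network Optimization*, Springer, 1997.

6. C.-P. Lee and S. J. Wright: "Inexact successive quadratic approximation for regularized optimization", *Computational Optimization and Applications*, 72, 2019.

7. Y. Malitsky and P. Ochs: "Model function based conditional gradient method with Armijo-like line search", arXiv:1901.08087, 2019.

8. A. S. Nemirovski and D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

9. J. Park: "Additive Schwarz methods for convex optimization as gradient methods", *SIAM Journal on Numerical Analysis*, 58, 2020; arXiv:1912.03617.

10. M. Patriksson: "Cost approximation: a unified framework of descent algorithms for nonlinear programs", *SIAM Journal on Optimization*, 8, 561-582, 1998.

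11. P. Richtárik and M. Takáč: "Parallel coordinate descent methods for big data optimization", *Mathematical Programming*, 156, 2016.
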